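# Bounded Worst-Case Acceleration in Limited Memory Block Krylov Subspace Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The LMSVD method of Liu, Wen and Zhang accelerates simultaneous iteration by a Rayleigh–Ritz step over the last $p$ iterates. We determine how much acceleration this memory can guarantee, for the default subspace, a fixed memory length and exact arithmetic. Our measure is the best local convergence factor that holds uniformly over runs, in the worst case over block sizes and matrices with relative gap $\gamma$. We find this factor in closed form for $p=1,2,3$, and we find its limit as $p\to\infty$. To first order in $\gamma$, the four values are

$$1-2\gamma,\qquad 1-4\gamma,\qquad 1-\tfrac92\gamma,\qquad 1-\tfrac{2\pi}{\pi-2}\gamma .$$

For every gap, no memory length guarantees more than $\pi/(\pi-2)\approx2.75$ times the rate of steepest ascent, and the factors do not tend to the block Lanczos factor. The upper bounds hold for every block size. The lower bound that is uniform in $p$ uses block size at least $4p+1$ and special starting blocks, which produce arbitrarily long slow phases on a fixed matrix. Block size three already excludes a guaranteed square-root acceleration for every fixed $p$.

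**Keywords.** subspace optimization, dominant singular value decomposition, limited memory, LOBPCG, convergence factor, trigonometric moment problem

## 1 Introduction

The $k$ dominant left singular vectors of $A\in\mathbb R^{m\times n}$ are the leading eigenvectors of $B=AA^{\mathrm T}$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $B$, assume $\lambda_k>\lambda_{k+1}>\lambda_m$, and set

$$\gamma=\frac{\lambda_k-\lambda_{k+1}}{\lambda_k-\lambda_m},\qquad \omega=\frac{1-\gamma}{1+\gamma}. \tag{1}$$

When $\lambda_m=0$, simultaneous subspace iteration (SSI) reduces the error by the factor $1-\gamma$ per product with $B$. Block Lanczos obeys a bound with the Chebyshev factor

$$q_{\rm C}=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},$$

but its search space keeps growing [14].

Liu, Wen and Zhang [10] proposed a method between these two, called LMSVD. It uses one matrix-block product per iteration and maximizes the Rayleigh–Ritz function over the new block and $p$ stored blocks. They proved convergence to the set of critical points, but gave no rate that improves on SSI. In their experiments the first stored block brought a large gain, later ones brought much less, and $p=3$ became the default.

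With the default subspace of [10], the case $p=1$ is block steepest ascent. The case $p=2$ is Knyazev's LOBPCG [5] without preconditioning. If nothing is ever discarded, the method is block Lanczos, barring rank deficiency. One might therefore expect the guaranteed factor to approach $q_{\rm C}$ as $p$ grows. We show that it approaches a different limit, which is $1-O(\gamma)$.

### 1.1 Contributions

Section 2 defines the worst-case local convergence factor $\varrho_p(\gamma)$ of LMSVD, in exact arithmetic and with fixed memory length. The worst case is over matrices, block sizes and starting blocks. We obtain the following values.

| Memory length | Factor | As $\gamma\to0$ |
|---|---|---|
| $p=1$ | $\omega$ | $1-2\gamma+O(\gamma^2)$ |
| $p=2$ (LOBPCG) | $\omega/\sqrt{2-\omega^2}$ | $1-4\gamma+O(\gamma^2)$ |
| $p=3$ (default) | $\omega\sqrt2\big/\sqrt{2-\omega^2+\sqrt{4-3\omega^2}}$ | $1-\frac92\gamma+O(\gamma^2)$ |
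| $p\to\infty$ | the root $q\in(0,1)$ of $\pi q^2=2\omega(1+q^2)\arctan q$ | $1-\frac{2\pi}{\pi-2}\gamma+O(\gamma^2)$ |

Every $\varrho_p(\gamma)$ exceeds the limiting value in the last row. The proof has three parts.

1. The Galerkin conditions prescribe $p$ Fourier coefficients of the power spectrum of the error sequence. This gives upper bounds in terms of trigonometric polynomials that majorize $|\cos\theta|$.
2. Quadrature rules on the unit circle give self-similar slow runs with a prescribed initial memory.
3. An ordinary run, started from one block, can load this memory to any accuracy. Thus the slow behavior occurs under the usual initialization.

The factor for $p=1$ is classical [7, 11]. The closest earlier results for $p=2$ are the asymptotic estimates of Ovtchinnikov [12] and of Benner and Liang [1], which improve the steepest descent rate by a constant factor. We claim no novelty for the upper bounds when $p\le2$. Our contributions are the upper bounds for $p\ge3$, the lower bounds for $p\ge2$, and the limit.

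Several ideas have antecedents. Crowder and Wolfe [2] and Powell [13] showed that conjugate gradients converge only linearly after a wrong initial direction. Our self-similar runs extend examples of that kind. Knyazev and Lashuk [6] showed that adversarial variable preconditioning can reduce conjugate gradients to steepest descent. Kuruzov, Dorofeev and Gasnikov [8] use self-similar trajectories to rule out acceleration for certain subspace methods on general strongly convex functions. In our setting the matrix is fixed, and only the starting block is chosen. The upper bound combines a frequency-domain argument, in the spirit of [9], with a summability argument of Datko [3].

### 1.2 Organization

Section 2 states the algorithm and the main theorem. Section 3 proves the upper bounds, and Section 4 constructs slow runs. Section 5 completes the proof and discusses its scope. Section 6 concludes.

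### 1.3 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The Ritz pairs of $\mathcal S$ are the eigenpairs of $\Pi_{\mathcal S}B|_{\mathcal S}$. We put $\mathcal K_i(B,X)=\operatorname{span}\{X,BX,\dots,B^{i-1}X\}$. The span of the $k$ leading eigenvectors is $\mathcal V$. Convergence of subspaces means convergence of their projectors. The imaginary unit is $\mathrm i$.

## 2 Limited Memory Subspace Optimization

### 2.1 Framework

We use the default subspace (19) and the memory rule (35) of [10]. The space $\mathcal X_i$ below is the range of the iterate called $\hat X^{(i)}$ there.

> **Algorithm 1: LMSVD with memory length $p\ge1$**
>
> Choose a $k$-dimensional subspace $\mathcal X_0$. For $i=1,2,\dots$:
>
> 1. Set $\mathcal S_i=B\mathcal X_{i-1}+\mathcal X_{i-1}+\dots+\mathcal X_{\max(i-p,0)}$.
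> 2. Let $\mathcal X_i$ be spanned by $k$ leading Ritz vectors of $\mathcal S_i$.

A *run* is a sequence generated in this way. Its error $t_i$ is the tangent of the largest principal angle between $\mathcal X_i$ and $\mathcal V$.

**Definition 2.1.** The *local convergence factor* $\varrho_p(B,k)$ is the infimum of all $q>0$ for which there are $C,\varepsilon>0$ such that, in every run and for all $i,j\ge0$,

$$t_j\le\varepsilon\quad\Longrightarrow\quad t_{j+i}\le Cq^i\,t_j. \tag{2}$$

The number $\varrho_p(\gamma)$ is the supremum of $\varrho_p(B,k)$ over all $m$, $k$ and positive semidefinite $B$ with relative gap $\gamma$.

The constants in (2) may depend on $B$, $k$, $p$ and $q$, but not on the run. Unrestarted block Lanczos satisfies such a bound with $q=q_{\rm C}$.

### 2.2 Main theorem

**Theorem 2.1.** *Let $0<\gamma<1$.*

*(a) The factors for $p\le3$ are*

$$\varrho_1(\gamma)=\omega,\qquad \varrho_2(\gamma)^2=\frac{\omega^2}{2-\omega^2},\qquad \varrho_3(\gamma)^2=\frac{2\omega^2}{2-\omega^2+\sqrt{4-3\omega^2}}. \tag{3}$$

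*(b) The equation $\pi q^2=2\omega(1+q^2)\arctan q$ has a unique root $q_\infty\in(0,1)$. We have $\varrho_p(\gamma)>q_\infty$ for every $p$, and $\varrho_p(\gamma)\to q_\infty$ as $p\to\infty$.*

*(c) The limit satisfies*

$$q_\infty\ge\omega^{\pi/(\pi-2)},\qquad q_\infty>q_{\rm C},\qquad q_\infty=1-\frac{2\pi}{\pi-2}\gamma+O(\gamma^2).$$

## 3 Convergence Analysis

### 3.1 Preliminaries

Call $\phi(\theta)=\sum_{l=0}^p c_l\cos l\theta$ a *majorant* if $\phi(\theta)\ge|\cos\theta|$ for all $\theta$, and write $\phi[q]=\sum_l c_lq^l$. For $0\le q<1$, the number $\phi[q]$ is the integral of $\phi$ against the Poisson probability measure, whose Fourier coefficients are $q^{|l|}$. Define

$$M_p(q)=\inf_{\phi}\phi[q],\qquad \bar q_p(\omega)=\sup\{q\in[0,1):q\le\omega M_p(q)\}, \tag{4}$$

where the infimum is over majorants of degree at most $p$. The number $\bar q_p(\omega)$ is nondecreasing in $\omega$ and nonincreasing in $p$.

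The Fourier series

$$|\cos\theta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{(-1)^j\cos2j\theta}{4j^2-1} \tag{5}$$

shows that the Poisson integral of $|\cos\theta|$ is

$$M_\infty(q)=\frac2\pi\Big(q+\frac1q\Big)\arctan q.$$

**Lemma 3.1.** *The root $q_\infty$ exists, is unique, and satisfies Theorem 2.1(c). Moreover, $\bar q_p(\omega)\to q_\infty$.*

*Proof.* The equation for $q_\infty$ is $f(q)=\omega$, where $f(q)=q/M_\infty(q)$. We have $f(0+)=0$ and $f(1)=1$. Since $\arctan q\ge\pi q/4$ on $[0,1]$,

$$\frac{qf'(q)}{f(q)}=\frac{2-q/\arctan q}{1+q^2}\ge1-\frac2\pi,$$

with equality at $q=1$. This gives existence, uniqueness and the expansion in $\gamma$. Integration gives $f(q)\le q^{1-2/\pi}$, which is the first inequality in (c). The second follows from $f(q)<2q/(1+q^2)$ on $(0,1)$ and $\omega=2q_{\rm C}/(1+q_{\rm C}^2)$.

By the Weierstrass theorem, $M_p$ decreases to $M_\infty$ uniformly on $[0,1)$. The continuous function $q-\omega M_\infty(q)$ vanishes at $q_\infty$ and is positive on $(q_\infty,1]$. Hence $\bar q_p(\omega)\to q_\infty$. ∎

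**Lemma 3.2.** *For $0<q<1$,*

$$M_1(q)\le1,\qquad M_2(q)\le\sqrt{\frac{1+q^2}2},\qquad M_3(q)\le\frac{q^2+2}{\sqrt{q^2+8}}. \tag{6}$$

*Consequently, for $p\le3$, the number $\bar q_p(\omega)$ is at most the factor stated in (3).*

*Proof.* Write $x=\cos\theta$. For $p=1$ take $\phi=1$. For $p=2$ take $\phi=(x^2+h^2)/(2h)$, where $h^2=(1+q^2)/2$ is the Poisson integral of $x^2$.

For $p=3$, let $a$ and $-b$ be the roots of $2x^2-qx-1$, with $a>b>0$. Then $2(a-b)=q$, $2ab=1$ and $b\ge\frac12$. Define

$$\phi=x+\frac{(x-a)^2(4b^2-qx)}{(a+b)^3}=-x+\frac{(x+b)^2(4a^2-qx)}{(a+b)^3}.$$

The two expressions agree by expansion. They show that $\phi\ge|x|$ on $[-1,1]$, with equality at $a$ and $-b$.

The polynomial $2x^2-qx-1$ is orthogonal to $1$ and $x$ for the Poisson measure. Therefore $\phi$ has the same integral as its linear interpolant at $a$ and $-b$, namely

$$\phi[q]=\frac{(a-b)q+2ab}{a+b}=\frac{q^2+2}{\sqrt{q^2+8}}. \tag{7}$$

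The quotient of $q$ by each right-hand side in (6) is increasing on $(0,1)$. Setting these quotients equal to $\omega$ gives (3). ∎

### 3.2 Convergence of a class of limited memory methods

The upper bound remains valid when further search directions are added. A sequence $(\mathcal X_i)$ belongs to the *LMSVD+ class* if each $\mathcal X_i$, $i\ge1$, is spanned by $k$ leading Ritz vectors of some space containing $\mathcal S_i$. Every tail of such a sequence belongs to the class as well.

Let $v\in\mathcal V$ be a unit eigenvector with eigenvalue $\lambda$. If $t_i<\infty$, there is a unique $e_i\perp\mathcal V$ with $v+e_i\in\mathcal X_i$. Put

$$\omega_\lambda=\frac{\lambda_{k+1}-\lambda_m}{2\lambda-\lambda_{k+1}-\lambda_m}\le\omega .$$

**Theorem 3.1.** *Let $\bar q_p(\omega_\lambda)<q_*<1$. There are $C,\varepsilon>0$, depending only on $p$, $q_*$ and $\omega_\lambda$, such that every LMSVD+ sequence with $\sup_i t_i\le\varepsilon$ satisfies*

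$$\|e_i\|\le Cq_*^i\|e_0\|\qquad(i\ge0).$$

*Moreover, $\varrho_p(B,k)\le\bar q_p(\omega)$.*

No gaps among the $k$ leading eigenvalues are needed. The dependence on $\lambda$ also accounts for the benefit of guard vectors. The proof rests on two lemmas.

Let $H=(\lambda I-B)|_{\mathcal V^\perp}$. Its spectrum lies in $[a,b]$, where $a=\lambda-\lambda_{k+1}$ and $b=\lambda-\lambda_m$. Write

$$H=\tfrac{a+b}2(I-\omega_\lambda\Sigma),\qquad y_i=H^{1/2}e_i.$$

The matrix $\Sigma$ is symmetric and $\|\Sigma\|\le1$.

**Lemma 3.3.** *Suppose $\sup_i t_i\le\varepsilon$, and put $\epsilon=2\varepsilon^2\sqrt{b/a}$. For $1\le l\le\min(i,p)$,*

$$|\langle y_i,y_i-y_{i-l}\rangle|\le\epsilon\|y_i\|\,\|y_i-y_{i-l}\|, \tag{8}$$

$$|\langle y_i,(I-\omega_\lambda\Sigma)y_{i-1}\rangle|\le\epsilon\|y_i\|\,\|y_{i-1}\|. \tag{9}$$

*Proof.* We have $He_i=(\lambda I-B)(v+e_i)$. Since $\mathcal X_i$ is spanned by Ritz vectors, the projection of $He_i$ onto the search space lies in $\mathcal X_i$. Thus, for $s\in\mathcal V^\perp$ in the search space,

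$$|\langle He_i,s\rangle|=|\langle\Pi_{\mathcal X_i}He_i,\Pi_{\mathcal X_i}s\rangle|\le\varepsilon^2\|He_i\|\,\|s\|.$$

Apply this to $s=e_i-e_{i-l}$ and to $s=He_{i-1}=(\lambda I-B)(v+e_{i-1})$. ∎

If $\epsilon\le\frac12$, then (8) implies

$$\|y_i\|\le3\|y_{i-1}\|. \tag{10}$$

**Lemma 3.4.** *There are $\epsilon_0\in(0,\frac12]$ and $K>1$, depending only on $p$, $q_*$ and $\omega_\lambda$, with the following property. Suppose (8) and (9) hold with $\epsilon\le\epsilon_0$. If $q\in[q_*,4]$ and $N=\sum_{i\ge0}q^{-2i}\|y_i\|^2$ is finite, then $N\le K\|y_0\|^2$.*

*Proof.* Each $q\in[q_*,4]$ has a majorant with $q-\omega_\lambda\phi[q]>0$. For $q<1$ this follows from (4), and for $q\ge1$ we take $\phi=1$. By compactness, the majorant can be chosen from a finite set so that $q-\omega_\lambda\phi[q]\ge\kappa>0$ throughout the interval.

Set $u_i=q^{-i}y_i$ for $i\ge0$ and $u_i=0$ for $i<0$. Let $\Gamma_l=\sum_i\langle u_i,u_{i-l}\rangle$. We sum (8) with weights $q^{l-2i}$ and use (10) for the omitted terms $i<l$. This gives

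$$\Gamma_l=q^lN+O(\epsilon N+\|y_0\|^2),\qquad 0\le l\le p. \tag{11}$$

Similarly, (9) gives

$$\Gamma_1=\omega_\lambda\sum_i\langle u_i,\Sigma u_{i-1}\rangle+O(\epsilon N).$$

Let $\hat u(\theta)=\sum_j u_j\exp(\mathrm ij\theta)$. By Parseval's identity,

$$\sum_i\langle u_i,\Sigma u_{i-1}\rangle
=\int_0^{2\pi}\cos\theta\;\hat u^*\Sigma\hat u\,\frac{d\theta}{2\pi}
\le\int_0^{2\pi}\phi(\theta)\|\hat u\|^2\frac{d\theta}{2\pi}
=\sum_{l=0}^pc_l\Gamma_l .$$

Together with (11), these relations yield $\kappa N\le C'(\epsilon N+\|y_0\|^2)$ with a uniform constant $C'$. Take $\epsilon_0\le\kappa/(2C')$. ∎

*Proof of Theorem 3.1.* Choose $\varepsilon$ so that $\epsilon\le\epsilon_0$. Suppose the sum in Lemma 3.4 is finite for some $q\in[q_*,4]$. Applying the lemma to each tail gives

$$N_j:=\sum_{i\ge j}q^{-2i}\|y_i\|^2\le K(N_j-N_{j+1}).$$

Hence $N_j\le(1-1/K)^jN_0$. The sum therefore stays finite when $q$ is replaced by $\max\{q_*,(1-1/K)^{1/4}q\}$.

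By (10), the sum is finite for $q=4$. Finitely many replacements bring us to $q_*$, where Lemma 3.4 gives $\|y_i\|\le\sqrt K\,q_*^i\|y_0\|$. This proves the first assertion.

For the second, let $\Delta_i=\sum_{j\le k}\lambda_j-\operatorname{trace}(\Pi_{\mathcal X_i}B)$. This quantity is nonincreasing. It lies between $\lambda_k-\lambda_{k+1}$ and $\lambda_1-\lambda_m$ times the sum of the squared sines of the principal angles. Thus a sufficiently small $t_j$ keeps all later errors below $\varepsilon$. Apply the first assertion to the tail starting at $j$, once for each vector of an orthonormal eigenbasis of $\mathcal V$. Since $t_i$ is the spectral norm of the matrix formed by the corresponding vectors $e_i$, we obtain (2) for every $q>\bar q_p(\omega)$. ∎

## 4 Slowly Convergent Runs

Fix $0<q<1$ and $\tau=\pm1$. On an orthonormal basis $y,u_1,\dots,u_p$ of $\mathbb R^{p+1}$, define the orthogonal matrix $T=T_{p,\tau}$ by

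$$Ty=qy+\sqrt{1-q^2}\,u_1,\qquad Tu_j=u_{j+1}\ \ (j<p),\qquad Tu_p=\tau\big(\sqrt{1-q^2}\,y-qu_1\big). \tag{12}$$

Write $J=(T+T^{\mathrm T})/2$ and $|J|=(J^2)^{1/2}$. With the choice $\tau=(-1)^{\lfloor p/2\rfloor}$, set

$$m_p(q)=\langle|J|y,y\rangle .$$

This is a continuous function of $q$.

**Theorem 4.1.** *Let $0<\gamma<1$, $p\ge1$ and $k\ge4p+1$. Suppose $q<\omega\,m_p(q)$. There is a positive semidefinite matrix $B$ with relative gap $\gamma$ such that, for every integer $N$ and every $\varepsilon>0$, some run satisfies*

$$0<t_{p+1}\le\varepsilon,\qquad t_{p+1+i}\ge\tfrac12q^i\,t_{p+1}\quad(0\le i\le N).$$

*In particular, $\varrho_p(B,k)\ge q$.*

The next result needs only three columns, and its runs start arbitrarily close to the solution.

**Theorem 4.2.** *Let $0<\gamma<1$ and $k\ge3$.*

*(a) For $p=2$, there is a positive semidefinite matrix of order $k+4$ and relative gap $\gamma$ that has runs with arbitrarily small $t_0$ and*

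$$\lim_{i\to\infty}t_{i+1}/t_i=\omega/\sqrt{2-\omega^2}.$$

*(b) Let $p\ge2$ and $\varphi=\arcsin\sqrt\gamma$, and assume $(p+2)\varphi<\pi/2$. Put*

$$q=\frac{\cos(p+2)\varphi}{\cos p\varphi}=1-2(p+1)\gamma+O_p(\gamma^2).$$

*There is a positive semidefinite matrix with relative gap $\gamma$ such that, for every $N$ and $\varepsilon>0$, some run has $0<t_0\le\varepsilon$ and $t_i\ge\frac12q^it_0$ for $0\le i\le N$.*

We first construct single-vector iterations with a prescribed memory. We then obtain them from runs of Algorithm 1.

### 4.1 Self-similar iterations

**Lemma 4.1.** *Let $v$ be a unit eigenvector of a symmetric matrix $B$ for its simple largest eigenvalue $\lambda$, and let $H=(\lambda I-B)|_{v^\perp}$. Let $\xi\in v^\perp$, and let $\mathcal D$ be a subspace of $v^\perp$. For small $\alpha$, the leading Ritz vector of $\operatorname{span}\{v+\alpha\xi\}+\mathcal D$ is $v+\alpha\xi'$, where $\xi'$ depends smoothly on $(\alpha,\xi,\mathcal D)$ for fixed $\dim\mathcal D$. At $\alpha=0$ it is characterized by*

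$$\xi'\in\xi+\mathcal D,\qquad H\xi'\perp\mathcal D.$$

*Proof.* The Rayleigh quotient of $v+\alpha\xi'$ is

$$\lambda-\alpha^2\,\frac{\langle\xi',H\xi'\rangle}{1+\alpha^2\|\xi'\|^2}.$$

At $\alpha=0$, the fraction has the stated nondegenerate critical point on $\xi+\mathcal D$. The implicit function theorem continues this point smoothly. The resulting Ritz value is close to $\lambda$, so it is the largest one by interlacing. ∎

**Lemma 4.2.** *Let $0<q<1$, let $T$ be orthogonal, and let $H$ be symmetric positive definite and commute with $T$. Suppose a unit vector $y$ satisfies*

$$\langle T^ly,y\rangle=q^l\ \ (1\le l\le p),\qquad \langle HTy,y\rangle=0,\qquad Hy\in\operatorname{span}\{T^ly:1-p\le l\le1\}. \tag{13}$$

*Put $B_c=1\oplus(I-H)$, with leading unit eigenvector $v$, and $e_i=(qT)^iH^{-1/2}y$. For small $\alpha>0$ there are vectors*

$$x_i=v+\alpha(qT)^i(e_0+h_i),\qquad i\ge0, \tag{14}$$

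*such that $h_i\to0$ as $i\to\infty$, and $\sup_i\|h_i\|\to0$ as $\alpha\to0$. For every $i\ge p$, the vector $x_i$ is the leading Ritz vector of*

$$\mathcal U_i=\operatorname{span}\{B_cx_{i-1},x_{i-1},\dots,x_{i-p}\},$$

*and $x_{i-p},\dots,x_i$ form a basis of $\mathcal U_i$.*

*Proof.* The Gram matrix $(q^{|j-l|})_{0\le j,l\le p}$ is positive definite, so any $p+1$ consecutive vectors $e_i$ are independent. Let

$$s_i=e_i-e_{i-1},\qquad \mathcal D_i=\operatorname{span}\{s_i,\dots,s_{i-p+1}\}.$$

The first condition in (13) says that $He_i\perp\mathcal D_i$. By the other two, $He_{i-1}$ lies in $\operatorname{span}\{e_{i-p},\dots,e_i\}$ and is orthogonal to $He_i$. It therefore lies in $\mathcal D_i$. As it is also nonzero and orthogonal to $\mathcal D_{i-1}$,

$$\mathcal D_i=\operatorname{span}\{He_{i-1},s_{i-1},\dots,s_{i-p+1}\}. \tag{15}$$

A memory $v+\alpha\xi_1,\dots,v+\alpha\xi_p$ produces the search space

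$$\operatorname{span}\{v+\alpha\xi_p\}+\operatorname{span}\{H\xi_p,\ \xi_p-\xi_{p-1},\dots,\xi_2-\xi_1\}.$$

Let $v+\alpha\xi'$ be its leading Ritz vector, and define

$$\Psi(\alpha;\xi_1,\dots,\xi_p)=(qT)^{-1}(\xi_2,\dots,\xi_p,\xi'),$$

where the matrix acts on each entry. By Lemma 4.1 and (15), $\Psi$ is smooth near $(0;\xi^*)$, where $\xi^*=(e_0,\dots,e_{p-1})$, and $\Psi(0;\xi^*)=\xi^*$.

Since $1\oplus T$ commutes with $B_c$, it suffices to find a small solution, tending to zero, of

$$\zeta_{i+1}=\Psi(q^i\alpha;\xi^*+\zeta_i)-\xi^*. \tag{16}$$

Let $L=D_\xi\Psi(0;\xi^*)$. Choose $\vartheta\in(q,1)$ different from the modulus of every eigenvalue of $L$, and work in the space of sequences with norm $\sup_i\vartheta^{-i}\|\zeta_i\|$. There the map $(\zeta_i)\mapsto(\zeta_{i+1}-L\zeta_i)$ has a bounded right inverse. It is obtained by summing forward on the spectral subspace of $L$ inside the circle of radius $\vartheta$, and backward on the one outside.

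Equation (16) is continuously differentiable on this space and is solved by $\alpha=0$, $\zeta=0$. The implicit function theorem gives a solution of norm $O(\alpha)$. The basis property follows from the independence of consecutive $e_i$. ∎

### 4.2 A slow iteration for every memory length

**Lemma 4.3.** *For $p\ge1$ and $0<q<1$, we have $m_p(q)>M_\infty(q)$. Furthermore,*

$$m_1(q)=1,\qquad m_3(q)=\frac{q^2+2}{\sqrt{q^2+8}}.$$

*Proof.* Put $w=\tau z^p$. In (12), the paths that leave $y$ and return to it for the first time have generating function $qz+(1-q^2)zw/(1+qw)$. Hence, for $|z|<1$ and either sign of $\tau$,

$$\sum_{l\ge0}\langle T^ly,y\rangle z^l=\frac{1+qw}{1-qz-w(z-q)}=\frac1{1-qz}+D(z), \tag{17}$$

where

$$\frac{1-q^2}{D(z)}=\frac{(1-qz)^2}{zw}-\frac{(1-qz)(z-q)}z. \tag{18}$$

Take $\tau=(-1)^{\lfloor p/2\rfloor}$ and $z=\mathrm is$ with $0<s<1$. Then $w=s^p$ for even $p$ and $w=\mathrm is^p$ for odd $p$. The real part of (18) is, respectively,

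$$-2qs^{-p}-(1+q^2)\qquad\text{or}\qquad-(s^{-1}-q^2s)s^{-p}-(1+q^2).$$

Thus $\operatorname{Re}D(\mathrm is)<0$.

Now integrate (5) against the spectral measure of $T$ at $y$, and use $2/(4j^2-1)=\int_0^1(s^{2j-2}-s^{2j})\,ds$. We obtain

$$m_p(q)-M_\infty(q)=-\frac2\pi\int_0^1(s^{-2}-1)\operatorname{Re}D(\mathrm is)\,ds>0.$$

The spectral measure is supported on the zeros of the denominator in (17). For $p=1$ these are $\pm1$, so $m_1=1$. For $p=3$ the denominator is $z^4-qz^3-qz+1$. The real parts of its zeros solve $2x^2-qx-1=0$. On these two points $|x|$ equals its linear interpolant, and the mean of $x$ is $q$. Thus $m_3(q)$ is given by (7). ∎

In particular, $m_p(q)>q$. Put

$$\omega_0=\frac q{m_p(q)},\qquad \Sigma=\operatorname{sign}J,\qquad H=\frac{I-\omega_0\Sigma}{1+\omega_0}, \tag{19}$$

with $\operatorname{sign}0=1$. These data satisfy (13). The moments follow from (12). The second condition follows from $\langle\Sigma Ty,y\rangle=m_p(q)$. The third holds because the $p+1$ vectors in it span $\mathbb R^{p+1}$.

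Both signs occur in $\Sigma$, because $0<\langle Jy,y\rangle<\langle|J|y,y\rangle$. Hence $B_c$ has order $p+2$, and its distinct eigenvalues are $1$, $2\omega_0/(1+\omega_0)$ and $0$.

### 4.3 Loading the memory from one starting block

The first $p$ iterations of a nondegenerate run are block Lanczos iterations, so we cannot prescribe its memory directly. Instead, we store each required vector as a small difference between Ritz vectors from several iterations. The vector then leaves the memory together with the oldest of those iterations.

We need the following elementary construction.

**Lemma 4.4.** *Let $s\ge1$ and $G=\operatorname{diag}(\mu_1,\mu_2,\sigma_1,\dots,\sigma_{s-1})$, where $\mu_1>\mu_2>\ell$ and the $\sigma_j$ are distinct and less than $\ell$. Let $d_1,\dots,d_{s+1}$ be the coordinate vectors. For a vector $g$ without zero entries, let $g_i$ be the leading Ritz vector of $\mathcal K_{i+1}(G,g)$. Then $g_0,\dots,g_i$ form a basis of that space for $i\le s$. Moreover, $g$ can be chosen so that:*

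*(a) for $i<s$, all other Ritz values of $\mathcal K_{i+1}(G,g)$ are less than $\ell$;*

*(b) $g$ is arbitrarily close to $d_1$, and $\operatorname{span}\{g_{s-1},Gg_{s-1}\}$ is arbitrarily close to $\operatorname{span}\{d_1,d_2\}$;*

*(c) the vectors $g_1,\dots,g_{s-1},d_1,d_2$ are independent.*

*Proof.* The basis property holds because an eigenvector of an unreduced tridiagonal matrix has a nonzero last component.

Take $g=d_1+\alpha g'$ with $g'=\beta d_2+d_3+\dots+d_{s+1}$, and put $H=\mu_1I-G$. Then

$$\mathcal K_{i+1}(G,g)=\operatorname{span}\{g\}+\mathcal K_i(G,Hg').$$

As $\beta\to0$, the space $\mathcal K_{s-1}(G,Hg')$ tends to $\operatorname{span}\{d_3,\dots,d_{s+1}\}$. Interlacing gives (a). As $\alpha,\beta\to0$, the hyperplane $\mathcal K_s(G,g)$ tends to $d_2^\perp$. The vector $g_{s-1}$ tends in direction to $d_1$, and its nonzero residual is normal to that hyperplane. This gives (b).

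Fix a small $\beta\ne0$ and let $\alpha\to0$. By Lemma 4.1, $g_i=d_1+\alpha(\xi_i+o(1))$, where $\xi_i$ is the $i$-th conjugate gradient error for $H|_{d_1^\perp}$ with initial error $g'$. That iteration terminates at step $s$ and no earlier. Its steps are nonzero and mutually conjugate, so $\xi_1,\dots,\xi_{s-1}$ are independent. They are all orthogonal to $H^2g'$, whereas $d_2$ is not. This proves (c). ∎

**Lemma 4.5.** *Let $B_c$ be symmetric on a space $\mathcal C$ of dimension $p+2$. Assume that its largest eigenvalue is $1$, its second largest is $\nu<1-\gamma$, and its smallest is $0$. Let $k\ge4p+1$. There is a matrix $B=B_c\oplus B'$ with*

$$\lambda_{k-1}>\lambda_k=1,\qquad \lambda_{k+1}=1-\gamma,\qquad\lambda_m=0,$$

*and with the following property.*

*Let $x_0,x_1,\dots\in\mathcal C$. Suppose that, for every $i\ge p$, the vectors $x_{i-p},\dots,x_i$ form a basis of $\mathcal U_i=\operatorname{span}\{B_cx_{i-1},x_{i-1},\dots,x_{i-p}\}$, and $x_i$ is a Ritz vector of $\mathcal U_i$ with Ritz value in $(1-\gamma,1)$. Then, for every $N$, there are runs in which $\mathcal X_i$ is arbitrarily close to $\operatorname{span}\{x_i\}\oplus\mathcal V'$, simultaneously for $p+1\le i\le N$. Here $\mathcal V'$ is spanned by the $k-1$ leading eigenvectors of $B'$.*

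*Proof.* It suffices to treat $k=4p+1$. For larger $k$, append eigenvectors with eigenvalue $2$ and include them in $\mathcal X_0$. Choose numbers

$$\nu<\sigma_1<\dots<\sigma_p<\ell_0<\dots<\ell_{p-1}<\mu_2<\mu_1=1-\gamma .$$

**Step 1: the matrix and the starting block.** The matrix $B'$ is the direct sum of three kinds of blocks.

- *Storage blocks.* For $0\le j<p$, let $G_j$ and $g^{(j)}$ be as in Lemma 4.4, with $s=p-j$ and $\ell=\ell_0$. We choose $g^{(j)}$ with Rayleigh quotient greater than $\mu_2$.
- *Delay blocks.* A delay block of length $d$ is $\operatorname{diag}(\ell_0,\dots,\ell_{d-1})$. We take one of each length $0,\dots,p-1$, and $p+1$ further blocks of length $p$.
- *Removal blocks.* We take $2p$ copies of $\operatorname{diag}(3,2,\sigma_1,\dots,\sigma_p)$.

The eigenvalues of $B$ are as asserted, and $B$ does not depend on the $x_i$ or on $N$.

Each removal block contributes one starting column, chosen by Lemma 4.4 with $s=p+1$ and $\ell=\ell_0$. The remaining $2p+1$ columns lie in the *active space*, which is the sum of $\mathcal C$ and the storage and delay blocks. Its dimension is $(2p+1)(p+1)+1$.

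Write $\mathcal U=\mathcal U_p$ and $B_{\mathcal U}=\Pi_{\mathcal U}B_c|_{\mathcal U}$. Let $\chi_j$ be the characteristic polynomial of $G_j$. Define

$$z_j=\chi_j(B_c)^{-1}(B_{\mathcal U}-\mu_1I)(B_{\mathcal U}-\mu_2I)x_j,\qquad f_j=g^{(j)}+\delta z_j\quad(0\le j<p). \tag{20}$$

Assign $f_j$ to the delay block of length $j$. Assign $x_0,\dots,x_p$ to the $p+1$ delay blocks of length $p$.

Suppose $f$ is assigned to a block of length $d$ with coordinate vectors $w_0,\dots,w_{d-1}$. Its starting column is

$$c=\sum_{l<d}\eta^lw_l+\eta^d\psi_d(B)^{-1}f,\qquad \psi_d(t)=\prod_{l<d}(t-\ell_l).$$

The inverse is taken on the complement of the delay blocks. We have

$$\lim_{\eta\to0}\eta^{-i}\psi_i(B)c=\psi_i(\ell_i)w_i\quad(i<d),\qquad \eta^{-d}\psi_d(B)c=f. \tag{21}$$

Below, all limits are taken first as $\eta\to0$ and then as $\delta\to0$.

**Step 2: the first $p$ iterations.** Let $i\le p$. By (21), the active part of $\mathcal K_{i+1}(B,\mathcal X_0)$ converges, as $\eta\to0$, to the span of

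- the vectors $w_l$ with $l\le\min(i,d-1)$, from every delay block;
- the spaces $\mathcal K_{i-d+1}(B,f)$, from the blocks with $d\le i$.

The listed vectors are independent at $\delta=0$, and hence for small $\delta$. This justifies the convergence.

Consider the limiting Ritz values at $\delta=0$. For $1\le i<p$, each column with $d>i$ supplies the Ritz value $\ell_i$. Each column with $d\le i$ supplies one Ritz value above $\mu_2$. All other active Ritz values are at most $\ell_{i-1}$.

For $i=p$, the limiting space consists of $\mathcal U$ and all the storage and delay blocks. Its $2p+1$ leading Ritz vectors are $x_p$ and the two leading eigenvectors of each $G_j$. All its other Ritz values are at most $\ell_{p-1}$.

Up to iteration $p$, each removal block has one Ritz value near $3$ and all others below $\ell_0$. Thus the $k$ leading Ritz values are separated from the rest at each iteration. They include one from each removal block and $2p+1$ from the active space.

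By Lemma 4.4, the selected vectors from iterations $0,\dots,p-1$ are independent in the limit. Induction therefore gives $\mathcal S_i=\mathcal K_{i+1}(B,\mathcal X_0)$ for $i\le p$. Denote the active part of $\mathcal X_i$ by $\mathcal Y_i$.

**Step 3: the contents of the memory.** We claim that, for $1\le l\le p$,

$$\mathcal Y_l+\dots+\mathcal Y_p\ \longrightarrow\ \operatorname{span}\{x_l,\dots,x_p\}\oplus\mathcal W_l,\qquad \mathcal W_l\perp\mathcal C. \tag{22}$$

Pass first to the limit $\eta\to0$. Fix $j$, put $s=p-j$, and write $g^{(j)}_i=P_i(G_j)g^{(j)}$, where $P_i$ has degree $i$.

Before iteration $p$, the active search space, apart from its delay vectors, is a graph of slope $O(\delta)$ from a subspace of the storage blocks into $\mathcal C$. Both the Gram matrix and the quadratic form of $B$ on this graph change by $O(\delta^2)$. By the separation in Step 2, for $0\le i<s$ the space $\mathcal Y_{j+i}$ contains a vector

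$$a_{j,i}=P_i(B)f_j+O(\delta^2). \tag{23}$$

For $r=1,2$, set $\chi_{j,r}(t)=\chi_j(t)/(t-\mu_r)$. Interlacing shows that $B_{\mathcal U}-\mu_rI$ is invertible. The vector

$$\chi_{j,r}(B)f_j-\delta(B_{\mathcal U}-\mu_rI)^{-1}\chi_j(B_c)z_j \tag{24}$$

belongs to the search space at iteration $p$. Since $\chi_j(B)f_j=\delta\chi_j(B_c)z_j$, its image under $B-\mu_rI$ has size $O(\delta)$, lies in $\mathcal C$, and is orthogonal to $\mathcal U$. The projection of this image onto the search space is therefore $O(\delta^2)$. By the same separation, $\mathcal Y_p$ contains a vector $b_{j,r}$ within $O(\delta^2)$ of (24).

The polynomial $\chi_{j,1}-\chi_{j,2}$ has degree $s-1$, so it equals $\sum_{i<s}\kappa_iP_i$ for some coefficients $\kappa_i$. Lemma 4.4(c) implies $\kappa_0\ne0$. Using (20), (23), (24) and the resolvent identity, we find

$$b_{j,1}-b_{j,2}-\sum_{i<s}\kappa_ia_{j,i}=-\delta(\mu_1-\mu_2)x_j+O(\delta^2). \tag{25}$$

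The vectors $a_{j,i}$ and $b_{j,r}$, the selected delay vectors, and one vector tending to $x_p$ provide bases of $\mathcal Y_l,\dots,\mathcal Y_p$. For each $j$ with $l\le j<p$, replace $a_{j,0}$ by the left side of (25) divided by $\delta$. Since $\kappa_0\ne0$, the total span is unchanged.

As $\delta\to0$, the resulting vectors tend to nonzero multiples of

- $x_l,\dots,x_p$;
- distinct delay vectors;
- in each storage block, some of the vectors listed in Lemma 4.4(c).

These limits are independent. So the original vectors are independent for small $\delta\ne0$, and their span is continuous in the preceding limit $\eta\to0$. This proves (22).

**Step 4: removal of the auxiliary columns.** At iteration $p+1$, Lemma 4.4(b) gives each removal block two Ritz values arbitrarily close to $3$ and $2$. These values do not decrease afterwards, and the other eigenvalues of the block are at most $\sigma_p$. The leading active Ritz value stays in $(1-\gamma,1]$.

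From this iteration on, $\mathcal X_i$ therefore consists of $4p$ vectors whose span is arbitrarily close to $\mathcal V'$, together with a single active vector.

The active part of $\mathcal S_p$ is a hyperplane in the active space. Its normal tends to the direction of the nonzero residual of $x_p$. Every residual from $\mathcal Y_p$ lies along this normal, and at least one is nonzero. By (22), the active part of $\mathcal S_{p+1}$ tends to $\mathcal U_{p+1}\oplus\mathcal W_1$. Rayleigh quotients on $\mathcal W_1$ are at most $\mu_1$, so $\mathcal Y_{p+1}\to\operatorname{span}\{x_{p+1}\}$.

Inductively, the active part of $\mathcal S_i$ tends to $\mathcal U_i\oplus\mathcal W_{i-p}$ for $p+1<i\le2p$, and to $\mathcal U_i$ for $i>2p$. In each case the limiting generators are independent, and the leading Ritz vector is $x_i$. Hence $\mathcal Y_i\to\operatorname{span}\{x_i\}$ for each fixed $i>p$. ∎

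*Proof of Theorem 4.1.* Apply Lemma 4.2 to the data (12) and (19). Since $\omega_0<\omega$, the second eigenvalue of $B_c$ is less than $2\omega/(1+\omega)=1-\gamma$. For small $\alpha$, the sequence (14) satisfies the hypotheses of Lemma 4.5.

The tangent of the angle between $x_i$ and $v$ is $\alpha q^i\|e_0+h_i\|$. Choose $\alpha$ small, and then choose a run that approximates this sequence sufficiently well through iteration $p+1+N$. ∎

### 4.4 Block size three

*Proof of Theorem 4.2.* As before, we may assume $k=3$. Append to $B_c$ two unit eigenvectors $v',v''$ with eigenvalues $2$ and $3$. For $x,z$ in the space of $B_c$ and small $\beta\ne0$, start from

$$\mathcal X_0=\operatorname{span}\{v'+\beta z,\ v''+\beta z,\ x\}.$$

This space contains $v'-v''$, and therefore

$$\mathcal S_1=\operatorname{span}\{v',v''\}\oplus\operatorname{span}\{z,B_cz,x,B_cx\}.$$

The run then consists of $v'$, $v''$ and a single-vector iteration started at $x$. That iteration has the extra direction $z$ in iterations $1,\dots,p$, and the extra direction $B_cz$ in iteration $1$ only.

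(a) Put $q=\omega/\sqrt{2-\omega^2}$ and $h=\sqrt{(1+q^2)/2}$, so that $q=\omega h$. On $\mathbb R^2\oplus\mathbb R^2$, let $T$ be the sum of the rotations through $\theta$ and $\pi-\theta$, where $\cos\theta=h$. Set

$$\Sigma=I\oplus(-I),\qquad H=\frac{I-\omega\Sigma}{1+\omega}.$$

Choose a unit vector $y$ with $\langle\Sigma y,y\rangle=\omega$. The identity $T+T^{-1}=2h\Sigma$ gives all the conditions in (13).

Let $(x_i)$ be the sequence from Lemma 4.2, and let $r_i$ be the residual of $x_i$. Take $x=x_1$, and let $z$ be a unit vector orthogonal to $v,r_2,B_cr_2,r_3$.

Any limit of $z$ as $\alpha\to0$ is orthogonal to $He_3$ and to both planar components of $e_2$. Since $\sin\theta\ne0$, both of its own planar components are nonzero. In the limit, $\operatorname{span}\{z,B_cz\}$ is thus two-dimensional and orthogonal to both components of $e_2$. Since $\cos\theta\ne0$, it does not contain $He_1$.

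It follows that $z,B_cz,x_1,B_cx_1$ are independent for small $\alpha$. They are all orthogonal to $r_2$, so they span the hyperplane $r_2^\perp$, whose leading Ritz vector is $x_2$. The next search space is $\mathcal U_3+\operatorname{span}\{z\}$. It is orthogonal to $r_3$ and therefore yields $x_3$. After that, $z$ leaves the memory. Hence

$$\mathcal X_i=\operatorname{span}\{v',v'',x_{i+1}\}\qquad(i\ge1),$$

and (14) proves the assertion.

(b) Take $T=T_{p+1,-1}$, and set

$$c=\frac{1+q^2}{2q},\qquad H=\frac{cI-J}{c+1}.$$

By (17), every eigenvalue $\exp(2\mathrm i\psi)$ of $T$ satisfies $\cos(p+2)\psi=q\cos p\psi$. The quotient

$$\frac{\cos(p+2)\psi}{\cos p\psi}=\cos2\psi-\sin2\psi\tan p\psi$$

decreases strictly from $1$ to $q$ on $[0,\varphi]$. Thus every eigenvalue of $J$ is at most $\cos2\varphi$. Since $c>1$, the spectrum of $H$ lies in $[\gamma,1]$. Take $B_c=1\oplus(I-H)$, and append unused eigenvectors with eigenvalues $0$ and $1-\gamma$. The relative gap is then exactly $\gamma$.

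Define $e_i$ and $s_i$ as in Lemma 4.2, for all integers $i$. The moments now agree with $q^l$ through order $p+1$, so $He_i\perp s_i,\dots,s_{i-p}$. In addition,

$$He_i=-\frac{s_{i+1}-q^2s_i}{2q(c+1)}.$$

Choose $x=v+\alpha e_0$ and $z=s_0$. Apply Lemma 4.1 inductively as $\alpha\to0$. The limiting spaces of search directions are

- $\operatorname{span}\{s_{-1},s_0,s_1\}$ at iteration $1$;
- $\operatorname{span}\{s_0,\dots,s_i\}$ at iterations $2\le i\le p$;
- $\operatorname{span}\{s_{i-p+1},\dots,s_i\}$ at iterations $i>p$.

In each case the generators are independent, and their span contains $s_i$ and is orthogonal to $He_i$. The $i$-th iterate is therefore $v+\alpha(e_i+o(1))$. Choosing $\alpha$ small and then $\beta$ much smaller completes the proof. ∎

## 5 Proof of the Main Theorem and Remarks

*Proof of Theorem 2.1.* Theorem 3.1 and Lemma 3.2 give the upper bounds in (a). For $p=1$ and $p=3$, Lemma 4.3 shows that every positive $q$ below the factor in (3) satisfies $q<\omega m_p(q)$. Theorem 4.1 then gives the matching lower bounds. For $p=2$, the lower bound is Theorem 4.2(a).

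For every $p$, Lemma 4.3 gives

$$q_\infty=\omega M_\infty(q_\infty)<\omega\,m_p(q_\infty).$$

By continuity, Theorem 4.1 applies to some $q>q_\infty$. Hence

$$q_\infty<\varrho_p(\gamma)\le\bar q_p(\omega).$$

Lemma 3.1 supplies the remaining assertions. ∎

### 5.1 Sliding and restarting

Block Lanczos, restarted every $p$ steps, also uses $p+1$ blocks. The Chebyshev estimate [14], applied to each cycle, bounds its local factor by

$$C_p(1/\omega)^{-1/p}=1-2p\gamma+O_p(\gamma^2),$$

where $C_p$ is the Chebyshev polynomial of degree $p$. Its coefficient of $\gamma$ grows linearly with $p$, whereas that of LMSVD never exceeds $2\pi/(\pi-2)\approx5.504$. For each $p\ge3$ and sufficiently small gaps, restarting therefore has a strictly better worst-case guarantee than sliding the memory.

### 5.2 Scope of the results

The coefficients $2,4,4.5,\dots$ are consistent with the diminishing returns reported in [10]. They are worst-case values, however, and do not predict the behavior of random starts. The runs of Theorem 4.1 are deliberately degenerate. In particular, their starting blocks have a rank-deficient projection onto $\mathcal V$, although their slow phase occurs arbitrarily close to $\mathcal V$.

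For $p\ge3$, the slow phases obtained from one starting block are arbitrarily long but finite. This is what is needed to exclude a faster bound of the form (2). We obtain infinite slow sequences for $p=2$ from one starting block, and for every $p$ when the initial memory may be prescribed.

We have not determined $\varrho_p(\gamma)$ exactly for finite $p\ge4$. For $p\ge2$, our lower bounds for runs started from one block do not cover block sizes one and two. The analysis also excludes the alternative subspace (6), the adaptive rule (37) and the deletion thresholds of [10].

## 6 Conclusions

With its default subspace, a fixed memory length and exact arithmetic, LMSVD has a better local guarantee than simultaneous iteration. In the worst case over block sizes and runs, the improvement is a bounded factor. For small gaps and $\lambda_m=0$, the guaranteed speed-up is $4.5$ at the default memory length, and no memory length raises it above $2\pi/(\pi-2)$. A guarantee of Lanczos type must therefore restrict the block size, the matrices or the starting blocks, or change the way the method discards its history.
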